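\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{The Higher-Order Shape of the Noncentral $\chi^2$ and $F$ Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2011) showed that a noncentral $\chi^2$ density with $\nu<2$ degrees of freedom turns from decreasing to bi-modal at a critical value of the noncentrality parameter $\lambda$. We extend this result by counting the zeros of the $n$th derivative for all $n\geq 1$, $\nu>0$ and $\lambda\geq 0$. If $\nu>2n$ there are always $n$ zeros. If $\nu\leq 2n$ is an even integer, zeros are added one at a time as $\lambda/2$ passes the roots of a Laguerre polynomial. For all other $\nu$ they are added in pairs at distinct critical values, and for fixed $\nu$ and $k$ the $k$th of these is asymptotic to a positive multiple of $n^{-1/2}$. The same counts hold for the singly noncentral $F$ density, for which we do not rule out ties among the critical values.

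{\bf Keywords:} inflection points; Laguerre polynomials; multiple monotonicity; noncentral distribution; sign changes; unimodality.

{\bf MSC2020 Classifications:} 60E05; 62E15; 33C10; 34C10.
\end{abstract}

\section{Introduction}
The modes of a density are read from the sign changes of its first derivative, and its inflection points from those of the second. For the noncentral $\chi^2$, the first derivative is described completely by Yu (2011, Theorem 1). When $0<\nu<2$ it has no sign change for $\lambda\leq\lambda_\nu$ and two for $\lambda>\lambda_\nu$, where $\lambda_\nu$ solves a Bessel function equation. Higher derivatives reveal more. With three degrees of freedom, for example, the density is always log-concave, yet at a certain $\lambda$ its number of inflection points jumps from one to three.

This paper gives the exact number of sign changes of every derivative. The value $\lambda_\nu$ becomes the first entry of an array of critical values. We show that those belonging to a given derivative are distinct, characterize them by an equation, and find their rate of decay as the order of the derivative grows. We also count the sign changes for the noncentral $F$ density. The case of its first derivative answers, as far as modes are concerned, Yu's question about an analogous result for the $F$ distribution.

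\section{Definitions}
Throughout, $\nu>0$, $\lambda\geq 0$, and
$$a=\nu/2,\qquad \mu=\lambda/2,\qquad m=\lceil a\rceil-1.$$
Thus $m$ is the largest integer strictly below $\nu/2$. For real $s$ and $x>0$ put
\begin{equation}\label{phi}
\phi_s(x)=\sum_{k=0}^\infty\frac{\mu^k x^{s+k-1}}{k!\,\Gamma(s+k)},
\end{equation}
where $1/\Gamma$ vanishes at the nonpositive integers. For $\mu>0$ this equals $(x/\mu)^{(s-1)/2}I_{s-1}(2\sqrt{\mu x})$, with $I$ the modified Bessel function of the first kind. The noncentral $\chi^2$ density $p=p_{\nu,\lambda}$ is given by
$$f(x)\equiv 2p(2x)=e^{-x-\mu}\phi_a(x),\quad x>0.$$

Let $X$ have density $p$, and let $X'$ be an independent central $\chi^2$ variable with $\omega=2b>0$ degrees of freedom. The density of $X/X'$ is
\begin{equation}\label{q}
q(x)=\frac{1}{\Gamma(b)}\int_0^\infty t^be^{-t}f(xt)\,{\rm d}t .
\end{equation}
We call $q$ the noncentral $F$ density, since the usual scale factor $\omega/\nu$ has no effect on shape.

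We write $S(g)$ for the number of sign changes of a function $g$, and $Z(g)$ for its number of zeros counted with multiplicity. Both refer to $(0,\infty)$ unless another interval is named. A double zero has multiplicity exactly two, and an inflection point is a sign change of the second derivative. The Laguerre polynomial of degree $d$ is denoted by $L_d^{(\alpha)}$. For $\alpha>-1$ it has $d$ simple positive roots.

\section{Relevant Literature}
Log-concavity of $p$ for $\nu\geq2$ goes back to Karlin (1968). Finner and Roters (1997) and van Aubel and Gawronski (2003) study log-concavity and modes of noncentral distributions, including the $F$. The closest work is Yu (2011), which contains the case $n=1$ of Theorem~\ref{main} and Proposition~\ref{prop1} below. Segura (2014) bounds the inflection points of the distribution function, which again concerns $p'$. More recently, Gaunt and Ouimet (2026) have studied log-convexity and log-concavity for sums and differences of noncentral gamma variables, and Salazar (2026) has shown that $p$ is not hyperbolically completely monotone when $\lambda>0$. We have not found an earlier count of the zeros of $p^{(n)}$ or $q^{(n)}$ that covers all parameters, but we claim no priority for the easy range $\nu>2n$.

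Sign changes of all derivatives are the subject of the theory of bell-shaped and whale-shaped functions (Kwa\'snicki and Simon 2019). The central $\chi^2$ density is whale-shaped of order $m$, so its $n$th derivative has $\min(n,m)$ sign changes. Our results describe how this pattern breaks down for $\lambda>0$.

The proofs borrow several classical ideas. Following zeros through a parabolic equation is due to Sturm; see Angenent (1988). The sign argument in Lemma~\ref{signs}(i) and the function $E$ in the proof of Lemma~\ref{left} come from the oscillation theory of third-order equations, developed by Mammana, Hanan (1961) and Lazer (1966). Polynomials closely related to $\Delta_n$ below appear in Coussement and Van Assche (2003).

\section{Main Results}
Theorem~\ref{main} is our main result. The dependence of the critical values on $\nu$ is suppressed in the notation.

\begin{theorem}\label{main}
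Let $n\geq1$, $\nu>0$ and $\lambda\geq0$.
\begin{itemize}
\item[i] If $\nu>2n$, then $p^{(n)}$ has exactly $n$ zeros, all simple.
\item[ii] If $\nu\leq 2n$ is an even integer, let $\lambda_{n,1}<\cdots<\lambda_{n,n-m}$ be the roots in $\lambda$ of $L_{n-m}^{(m)}(\lambda/2)$. Then all zeros of $p^{(n)}$ are simple, and
$$S(p^{(n)})=m+\#\{k:\ \lambda_{n,k}<\lambda\}.$$
\item[iii] If $\nu<2n$ is not an even integer, let $K=\lceil (n-m)/2\rceil$. There exist $0<\lambda_{n,1}<\cdots<\lambda_{n,K}<\infty$, depending only on $n$ and $\nu$, such that
$$S(p^{(n)})=m+2\,\#\{k:\ \lambda_{n,k}<\lambda\}.$$
All zeros are simple unless $\lambda$ is one of the $\lambda_{n,k}$. In that case the smallest zero is double and the others are simple.
\end{itemize}
\end{theorem}

For $n=1$ we recover Yu's division into decreasing, unimodal and bi-modal densities, with $\lambda_{1,1}=\lambda_\nu$. Table~1 spells out the case $n=2$.

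\begin{table}[ht]
\caption{Number of inflection points of $p_{\nu,\lambda}$ as $\lambda$ increases.}
\begin{center}
\begin{tabular}{c|ccccc}
\hline
 & $0<\nu<2$ & $\nu=2$ & $2<\nu<4$ & $\nu=4$ & $\nu>4$\\
\hline
number & $0,\ 2$ & $0,\ 1,\ 2$ & $1,\ 3$ & $1,\ 2$ & $2$\\
critical $\lambda$ & $\lambda_{2,1}$ & $4\mp2\sqrt2$ & $\lambda_{2,1}$ & $4$ & none\\
\hline
\end{tabular}
\end{center}
\end{table}

The critical values in part (iii) are characterized by means of the polynomial
$$\Delta_n(x)=\sum_{j=0}^nL_{n-j}^{(1-a)}(\mu)\frac{x^j}{j!}.$$

\begin{proposition}\label{prop1}
In case (iii) of Theorem~\ref{main}, a number $\lambda>0$ is one of the $\lambda_{n,k}$ iff $p^{(n)}(x)=0$ at some positive root $x$ of $\Delta_n(x/2)$.
\end{proposition}

For $n=1$ the root is $x=\lambda+\nu-4$, which gives Yu's equation for $\lambda_\nu$. For $n=2$ the roots are $\lambda+\nu-4\pm\sqrt{4\lambda+2\nu-8}$.

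Cases (ii) and (iii) also differ in the size of the critical values.

\begin{theorem}\label{rate}
Fix $\nu>0$ and $k\geq1$. Then $\lambda_{n,k}$ is strictly decreasing in $n$ over the range where it is defined. As $n\to\infty$,
\begin{itemize}
\item[i] if $\nu$ is an even integer, then $n\lambda_{n,k}\to j_{m,k}^2/2$, where $j_{m,k}$ is the $k$th positive zero of the Bessel function $J_m$;
\item[ii] otherwise $\sqrt n\,\lambda_{n,k}$ converges to a finite, strictly positive limit.
\end{itemize}
\end{theorem}

Since $(-1)^jp^{(j)}(x)>0$ for large $x$ (see (\ref{tail})), the two theorems give the exact range of multiple monotonicity.

\begin{corollary}
Let $0<\nu\leq2$. Then $(-1)^jp^{(j)}\geq0$ for all $1\leq j\leq n$ iff $\lambda\leq\lambda_{n,1}$. The density is convex iff $\lambda\leq\lambda_{2,1}$, and $\lambda_{2,1}<\lambda_{1,1}$.
\end{corollary}

We turn to the noncentral $F$ density.

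\begin{theorem}\label{F}
Let $n\geq1$, $\nu,\omega>0$ and $\lambda\geq 0$. Parts (i) and (ii) of Theorem~\ref{main} hold with $q$ in place of $p$, with the same critical values. In case (iii) there exist $0<\lambda_{n,1}(\omega)\leq\cdots\leq\lambda_{n,K}(\omega)<\infty$ such that
$$S(q^{(n)})=m+2\,\#\{k:\ \lambda_{n,k}(\omega)<\lambda\}.$$
The multiple zeros of $q^{(n)}$ are double, and there is one for each $k$ with $\lambda_{n,k}(\omega)=\lambda$. Moreover $\lambda_{n,k}(\omega)>\lambda_{n,k}$, and $\lambda_{n,k}(\omega)\to\lambda_{n,k}$ as $\omega\to\infty$.
\end{theorem}

For fixed $n$ and $\nu$ the $\lambda_{n,k}(\omega)$ are therefore distinct when $\omega$ is large. We have not proved that they are distinct for every $\omega$. The question does not arise for the first derivative.

\begin{corollary}\label{Fmodes}
The density $q$ is
\begin{itemize}
\item[i] unimodal with an interior mode if $\nu>2$, or if $\nu=2$ and $\lambda>2$;
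\item[ii] decreasing if $\nu=2$ and $\lambda\leq2$, or if $\nu<2$ and $\lambda\leq\lambda_{1,1}(\omega)$;
\item[iii] bi-modal, with one mode at zero, if $\nu<2$ and $\lambda>\lambda_{1,1}(\omega)$.
\end{itemize}
Let $M(t)={}_1F_1(a+b;a;t)$ and $R(t)=tM'(t)/M(t)$. For $\nu<2$, the value $\lambda_{1,1}(\omega)$ is the unique solution $\lambda>4-\nu$ of
\begin{equation}\label{Fcrit}
R\left(\frac{\lambda(\lambda+\nu-4)}{2(\lambda+\nu+\omega)}\right)=\frac{\lambda-2}{2}-\frac{\lambda+\nu-4}{\omega+4}.
\end{equation}
\end{corollary}

The proofs are in Section~5. We count the zeros at $\lambda=0$ and for large $\lambda$, and show that in between zeros can be created but not destroyed. The most delicate step is Lemma~\ref{left}, which shows that for the $\chi^2$ two pairs are never created at once.

\section{Proofs}
We first collect some identities. A prime or $D$ denotes differentiation in the main variable, and a dot denotes differentiation in $\mu$. By (\ref{phi}),
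\begin{equation}\label{bessel}
\phi_s'=\phi_{s-1},\qquad \dot\phi_s=\phi_{s+1},\qquad x\phi_s''+(2-s)\phi_s'-\mu\phi_s=0.
\end{equation}
Put
$$y_s=(D-1)^n\phi_s,\qquad y=y_a,\qquad r=a-1-\mu.$$
Then $f^{(n)}=e^{-x-\mu}y$, $y_s'=y_{s-1}$ and $\dot y_s=y_{s+1}$. Applying $(D-1)^{n+1}$ to the last equation in (\ref{bessel}) gives
\begin{equation}\label{ode}
xy_s'''+(n+3-s-x)y_s''+(s-2-\mu)y_s'+\mu y_s=0.
\end{equation}
The choice $s=a+1$ yields
\begin{equation}\label{pde}
xy''+(n+2-a-x)y'+ry+\mu\dot y=0,\qquad \dot y'=y.
\end{equation}
Expanding $(D-1)^n$, we also have
\begin{equation}\label{series}
y(x)=\sum_{k=0}^\infty c_k\frac{x^{a-n+k-1}}{\Gamma(a-n+k)},\qquad{\rm where}\quad \sum_{k=0}^\infty c_kt^k=(1-t)^ne^{\mu t}.
\end{equation}
Here $c_0=1$, $c_k=(-1)^kL_k^{(n-k)}(\mu)$, and
\begin{equation}\label{crec}
\dot c_k=c_{k-1},\qquad (k+1)c_{k+1}=(k+\mu-n)c_k-\mu c_{k-1},\quad k\geq1.
\end{equation}
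The ratio $x^j\phi_{a-j}/\phi_a$ is a continuous function of $\mu x\in[0,\infty)$. It is $O((1+\mu x)^{j/2})$ because $I_s(t)\sim e^t/\sqrt{2\pi t}$ as $t\to\infty$. Hence
\begin{equation}\label{tail}
y(x)/\phi_a(x)\to(-1)^n\quad{\rm as}\ x\to\infty,\ \mbox{uniformly for bounded }\mu.
\end{equation}

For the $F$ density put $\kappa=b+n+1$ and $z=x/(1+x)$. By (\ref{q}) we have $q^{(n)}(x)=e^{-\mu}(1+x)^{-\kappa}Y(z)/\Gamma(b)$, where
\begin{equation}\label{Y}
Y(z)=\int_0^\infty t^{\kappa-1}e^{-t}y(zt)\,{\rm d}t=\sum_{k=0}^\infty c_k\frac{\Gamma(a+b+k)}{\Gamma(a-n+k)}z^{a-n+k-1}.
\end{equation}
The series converges for all $z>0$, but $S(Y)$ and $Z(Y)$ will refer to $(0,1)$. Integrating by parts $n$ times, we get
\begin{equation}\label{tailF}
Y(1)=e^\mu\int_0^\infty t^{b+n}f^{(n)}(t)\,{\rm d}t=(-1)^ne^\mu\frac{\Gamma(\kappa)}{\Gamma(b+1)}\int_0^\infty t^bf(t)\,{\rm d}t\neq0.
\end{equation}
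With $\theta=xD$, the system (\ref{pde}) reads
$$\theta(\theta+n+1-a)y=x\{(\theta-r)y-\mu\dot y\},\qquad \theta\dot y=xy.$$
The transform in (\ref{Y}) sends $x^s$ to $\Gamma(\kappa+s)z^s$. It therefore turns $\theta$ into $zD$, and multiplication by $x$ into $z(zD+\kappa)$. This gives $\dot Y'=zY'+\kappa Y$ and
\begin{equation}\label{pdeF}
z(1-z)Y''+\{n+2-a-(\kappa+1-r)z+\mu z^2\}Y'+\kappa(r+\mu z)Y+\kappa\mu\dot Y=0.
\end{equation}

Finally we need Laguerre's rule of signs (P\'olya and Szeg\H{o} 1976, Part V, Chapter 1). It states that, inside its half-line of absolute convergence, the Laplace transform of a continuous function $g\not\equiv0$ has at most $S(g)$ zeros, counted with multiplicity. Since $z^\kappa Y(z)$ is the Laplace transform of $t^{\kappa-1}y(t)$ at $1/z$,
\begin{equation}\label{rule}
S(Y)\leq Z(Y)\leq S(y)\leq Z(y).
\end{equation}

\begin{lemma}\label{ends}
If $\mu=0$, then each of $y$ and $Y$ has exactly $\min(n,m)$ zeros, all simple. If $\mu$ is large enough, then $S(y)\geq S(Y)\geq n$.
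\end{lemma}
\begin{proof}
Let $\mu=0$. Then $c_k=(-1)^k\binom nk$. For $0\leq k<n$, the coefficients with indices $k$ and $k+1$ in (\ref{series}) or (\ref{Y}) have opposite signs iff $n-k<a$, and any vanishing coefficients with $k\leq n$ come first. Descartes' rule gives $Z\leq\min(n,m)$. On the other hand, all derivatives of $f$ and $q$ vanish at infinity, and those of order less than $m$ vanish at zero. Rolle's theorem gives $S\geq\min(n,m)$.

For the second claim let $g(t)=t^{-b-1}e^{-1/t}/\Gamma(b)$ be the density of $2/X'$, and let $g_n(t)=t^{n+1}g^{(n)}(t)$. The function $g_n$ is bounded and continuous, and $S(g_n)\geq n$ by Rolle's theorem. Conditioning on $X$ gives
$$(\mu x)^{n+1}q^{(n)}(\mu x)={\rm E}\,g_n(\lambda x/X).$$
As $\lambda\to\infty$ we have $X/\lambda\to1$ in probability, so the right side tends to $g_n(x)$. Thus $S(Y)\geq n$ eventually, and (\ref{rule}) finishes the proof.
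\end{proof}

\begin{lemma}\label{wron}
Let $\mu>0$. Then $Z(y)\leq n+1$, and a zero of $y$ is multiple iff it is a root of $\Delta_n$.
\end{lemma}
\begin{proof}
Integration by parts shows that $\psi(x)=\int_0^\infty t^{-a}e^{-xt-\mu/t}\,{\rm d}t$ solves the same second-order equation as $\phi_a$. The two solutions are independent, since $\psi\to0$ and $\phi_a\to\infty$ at infinity. The vectors $\Phi_j=(D-1)^j(\psi,\phi_a)$ satisfy $\Phi_j'=\Phi_j+\Phi_{j+1}$ and, by (\ref{bessel}),
$$x\Phi_{j+2}+(2x+2-a+j)\Phi_{j+1}+(x+2-a-\mu+2j)\Phi_j+j\Phi_{j-1}=0.$$
Let $W_j=\det(\Phi_j,\Phi_{j+1})$ and $V_j=\det(\Phi_j,\Phi_{j+2})=W_j'-2W_j$. Taking determinants with $\Phi_j$ and with $\Phi_{j+1}$, we obtain
\begin{align}
\label{w1} xV_j&=-(2x+2-a+j)W_j+jW_{j-1},\\
\label{w2} xW_{j+1}&=(x+2-a-\mu+2j)W_j+jV_{j-1}.
\end{align}
Put $G_j=x^{j+2-a}W_j$. Then (\ref{w1}) says $G_j'=jG_{j-1}$. So $G_0$ is a nonzero constant and $G_j$ is a polynomial of degree $j$. Eliminating $V_{j-1}$ from (\ref{w2}) and letting $x\downarrow0$ gives
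$$G_{j+1}(0)=(2j+2-a-\mu)G_j(0)-j(j+1-a)G_{j-1}(0).$$
This is the recurrence of $j!L_j^{(1-a)}(\mu)$, and hence $G_n=n!\,G_0\Delta_n$.

The function $w=(D-1)^n\psi$ has no zeros, as is clear from the integral, and
$$(y/w)'=W_n/w^2=n!\,G_0\,x^{a-n-2}\Delta_n/w^2.$$
Both claims follow, the first by Rolle's theorem.
\end{proof}

\begin{lemma}\label{count}
Let $U$ be either $y$ on $(0,\infty)$ or $Y$ on $(0,1)$. Every multiple zero of $U$ is double. Let $N(\mu)$ be the total number of double zeros that occur at parameter values in $[0,\mu)$. Let $\ell(\mu)$ be the number of roots of $L_{n-m}^{(m)}$ below $\mu$ in case (ii) of Theorem~\ref{main}, and let $\ell(\mu)=0$ in the other cases. Then
\begin{equation}\label{formula}
S(U)=\min(n,m)+\ell(\mu)+2N(\mu).
\end{equation}
\end{lemma}
\begin{proof}
Write $x$ for the argument of $U$. Fix $\mu_0\geq0$ and let $\mu$ vary near $\mu_0$. At $\mu_0$ there are finitely many zeros, by (\ref{rule}) and Lemmas~\ref{ends} and \ref{wron}. The simple ones persist.

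Suppose $x_0$ is a multiple zero, so that $\mu_0>0$ by Lemma~\ref{ends}. By (\ref{pde}) or (\ref{pdeF}), the vector $(U,U',\dot U)$ solves a homogeneous linear first-order system in $x$ with no singularity in the open interval. As $U\not\equiv0$, we must have $\dot U(x_0)\neq0$. The same equations then give $U''\dot U<0$ at $x_0$. Thus the zero is double, and near $(x_0,\mu_0)$ the zero set is an analytic curve
$$\mu=\mu_0+C(x-x_0)^2+O(|x-x_0|^3),\qquad C=-U''/(2\dot U)>0.$$
Near $x_0$ there is no sign change for $\mu\leq\mu_0$, and there are two simple zeros for $\mu>\mu_0$.

By (\ref{tail}) and (\ref{tailF}), zeros stay away from the right endpoint. In cases (i) and (iii) they also stay away from the origin, because the leading coefficient of the series for $U$ is a nonzero constant.

In case (ii) put $d=n-m$. Now $U$ is a power series whose $j$th coefficient is a positive constant times $c_{d+j}$. Zeros stay away from the origin unless $c_d=(-1)^dL_d^{(m)}$ vanishes at $\mu_0$, which requires $\mu_0>0$. Suppose it does. By (\ref{crec}) and $c_0=1$, two consecutive $c_k$ cannot vanish, and so $c_{d+1}\dot c_d=-\mu_0c_{d-1}^2/(d+1)<0$. Thus $U'(0)\dot U(0)<0$. By the implicit function theorem, exactly one simple zero crosses the origin, from left to right, as $\mu$ increases through $\mu_0$.

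It follows that $S(U)$ is a left-continuous step function of $\mu$ with the jumps shown in (\ref{formula}). Its initial value is given by Lemma~\ref{ends}.
\end{proof}

To separate the critical values we read (\ref{ode}) as a recurrence in $s$. For $x,\mu>0$ define
$$\rho=(\mu/x)^{1/3},\qquad h=n-a-x,\qquad v_j=(-\rho)^jy_{a-1+j}(x).$$
Taking $s=a+j+1$ in (\ref{ode}) gives, for every integer $j$,
\begin{equation}\label{rec}
v_{j+2}=P_jv_{j+1}-Q_jv_j+v_{j-1},\qquad P_j=\frac{(r+j)\rho}{\mu},\quad Q_j=\frac{(h+2-j)\rho^2}{\mu}.
\end{equation}
Since $0<\phi_s\leq e^{\mu x}x^{s-1}/\Gamma(s)$ for $s\geq1$, the sequence $v_j$ tends to zero faster than geometrically as $j\to\infty$.

\begin{lemma}\label{signs}
Let $\mu>0$ and $\epsilon=\pm1$.
\begin{itemize}
\item[i] If $s\leq\mu+2$, and $\epsilon y_s\geq0$, $\epsilon y_s'\leq0$, $\epsilon y_s''>0$ at $x_0$, then $\epsilon y_s>0$ on $(0,x_0)$.
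\item[ii] If $P_2\geq0\geq Q_2$, then we cannot have $\epsilon v_1\geq0$, $\epsilon v_2>0$ and $\epsilon v_3\geq0$.
\item[iii] If $\mu\leq a$, then every double zero of $y$ lies in $(0,n-a)$.
\end{itemize}
\end{lemma}
\begin{proof}
The equations are linear, so we treat $\epsilon=1$. For (i), let $(x_1,x_0)$ be the largest interval ending at $x_0$ on which $y_s''>0$. There $y_s'<0<y_s$, and by (\ref{ode})
$$\left(x^{n+3-s}e^{-x}y_s''\right)'=x^{n+2-s}e^{-x}\{(\mu+2-s)y_s'-\mu y_s\}<0.$$
If $x_1>0$ this gives $y_s''(x_1)>0$, contradicting maximality. So $x_1=0$.

In (ii), the recurrence would give $v_{j+3}\geq v_j\geq0$ for all $j\geq1$, contradicting $v_j\to0$.

For (iii), at a double zero we have
\begin{equation}\label{start}
v_0=v_1=0,\qquad v_2=v_{-1}\neq0,\qquad v_3=P_1v_2.
\end{equation}
If $\mu\leq a$ then $P_2>P_1\geq0$. By (ii) we must have $Q_2>0$, that is, $h>0$.
\end{proof}

\begin{lemma}\label{left}
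If $y$ has a double zero at $x_0$, then it has no zero in $(0,x_0)$.
\end{lemma}
\begin{proof}
We have $\mu>0$ by Lemma~\ref{ends}. If $r\leq1$, apply Lemma~\ref{signs}(i) with $s=a$. Assume from now on that $r>1$. We first show that
\begin{equation}\label{key}
h\rho>r\quad{\rm at}\ x=x_0.
\end{equation}
Suppose not. Then $0<Q_2\leq P_0$, the first inequality by Lemma~\ref{signs}(iii). Rescale the sequence in (\ref{start}) so that $v_2=1$, and put
$$u_j=v_j+v_{j+1},\qquad \sigma_j=1+\frac{P_j+Q_j}{2},\qquad \delta_j=\frac{P_j-Q_j}{2}.$$
The difference $\gamma=\sigma_{j+1}-\sigma_j=(\rho-\rho^2)/(2\mu)$ does not depend on $j$. For $j\geq2$,
$$\delta_j\geq\delta_2\geq (P_2-P_0)/2=\rho/\mu>\max(\gamma,0).$$
The recurrence (\ref{rec}) becomes $u_{j+1}-u_{j-1}=\sigma_j(v_{j+1}-v_j)+\delta_ju_j$. Multiply by $u_j$ and sum over $2\leq j\leq J$. Since $u_1=1$, $u_2=1+P_1>0$ and $u_1u_2-\sigma_2v_2^2=(P_0-Q_2)/2\geq0$, we get
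\begin{equation}\label{energy}
u_Ju_{J+1}\geq\sigma_Jv_{J+1}^2+\sum_{j=2}^J\delta_ju_j^2-\gamma\sum_{j=3}^Jv_j^2,\quad J\geq2.
\end{equation}
If $\gamma\leq0$, letting $J\to\infty$ gives $0\geq\delta_2u_2^2$, which is false. If $\gamma>0$, then $\sigma_J\geq\sigma_2>1$, and we claim that
$$u_Ju_{J+1}\geq v_{J+1}^2+(\delta_2-\gamma)u_2^2,\quad J\geq2.$$
Indeed, if this holds for all smaller indices, then
$$\sum_{j=3}^Jv_j^2\leq\sum_{j=3}^Ju_{j-1}u_j\leq\sum_{j=2}^Ju_j^2,$$
and (\ref{energy}) gives it for $J$. The claim contradicts $u_J\to0$. This proves (\ref{key}).

Both $h$ and $\rho$ decrease in $x$, so $h>0$ and $h\rho>r$ throughout $(0,x_0]$. Put $\alpha=(h+3)/x$ and $\beta=(r-1)/x$. By (\ref{ode}), the function $g=x^{(n+3-a)/3}e^{-x/3}y$ satisfies $g'''+Ag'+Bg=0$, where
$$A=\beta-\alpha'-\frac{\alpha^2}{3},\qquad B=\frac\mu x-\frac{\alpha\beta}{3}+\frac{2\alpha^3}{27}-\frac{\alpha''}{3}.$$
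Hence $E=2gg''-g'^2+Ag^2$ has derivative $E'=-2(B-A'/2)g^2$. Substituting for $\alpha$ and $\beta$, and writing $t=3\rho x$, we find on $(0,x_0]$ that
\begin{align*}
27x^3(B-A'/2)&=27\mu x^2-9x\{(r-1)(h+\tfrac32)+h+2\}+h(h+3)(2h+3)\\
&>t^3-3h(h+2)t+h(h+3)(2h+3)\\
&\geq-2\{h(h+2)\}^{3/2}+h(h+3)(2h+3)>0.
\end{align*}
The second line holds because the expression in braces is less than $r(h+2)<\rho h(h+2)$. The third comes from minimizing over $t\geq0$, and the last inequality from $2\sqrt{h(h+2)}<2h+3$.

Thus $E$ is strictly decreasing on $(0,x_0]$. Since $E(x_0)=0$, it is positive on $(0,x_0)$. At a zero of $y$, however, $E=-g'^2\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and Proposition~\ref{prop1}]
Let $U$ be $y$ or $Y$. By (\ref{rule}) and Lemmas~\ref{ends} and \ref{wron}, $S(U)$ equals $n$ or $n+1$ for all large $\mu$. In cases (i) and (ii), formula (\ref{formula}) becomes $S(U)=n+2N(\mu)$ for large $\mu$. So there are no double zeros, and (\ref{formula}) is the stated count.

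In case (iii) it becomes $S(U)=m+2N(\mu)$, so there are exactly $K=\lceil(n-m)/2\rceil$ double zeros in all. The critical values are the corresponding values of $\lambda=2\mu$, listed in nondecreasing order. For $U=y$, Lemma~\ref{left} shows that a double zero is the smallest zero. In particular there is at most one for each $\lambda$, and the critical values are distinct. Proposition~\ref{prop1} now follows from Lemma~\ref{wron}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
For even $\nu$, monotonicity is the interlacing of the roots of $L_d^{(m)}$ and $L_{d+1}^{(m)}$. Part (i) follows from Hurwitz's theorem and the limit $d^{-m}L_d^{(m)}(t/d)\to t^{-m/2}J_m(2\sqrt t)$, which is locally uniform in complex $t$ (Szeg\H{o} 1975, Theorem 8.1.3).

Assume now that $a$ is not an integer. At $\lambda=\lambda_{n,k}$ the function $p^{(n)}$ has $m+2k-1$ distinct zeros, one of them double, and it vanishes at infinity. Its derivative changes sign between consecutive zeros, after the last zero, and at the double zero. So $S(p^{(n+1)})\geq m+2k$, which means $\lambda_{n+1,k}<\lambda_{n,k}$.

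Write $\mu_{n,k}=\lambda_{n,k}/2$. We next show that $\sqrt n\,\mu_{n,k}$ is bounded. Suppose it tends to infinity along a subsequence, and take $\mu=\min(\mu_{n,k},1)$. Then $S(y)\leq m+2k-2$. With $\rho=(\mu/n)^{1/3}$, both $\rho$ and $\rho/\mu=(n\mu^2)^{-1/3}$ tend to zero. By (\ref{ode}), the function $\eta(t)=y(n+t/\rho)$ satisfies
$$\left(1+\frac{t\rho^2}{\mu}\right)\eta'''+\frac\rho\mu\left\{((3-a)\rho-t)\eta''+(r-1)\eta'\right\}+\eta=0.$$
Divide $\eta$ by the length of the vector $(\eta,\eta',\eta'')(0)$. Along a further subsequence the result converges, with two derivatives and locally uniformly on $[0,\infty)$, to a nonzero solution of $\eta'''+\eta=0$. The limit has finitely many sign changes, so it is a multiple of $e^{-t}$.

At $x=n$ we have $(v_{-1},v_0,v_1)=-\rho\,(\eta'',-\eta',\eta)(0)$, so the ratios of these three numbers tend to one. Since $P_0,Q_0,P_1,Q_1\to0$, the recurrence (\ref{rec}) shows that $v_1,v_2,v_3$ eventually have the same strict sign. But $h=-a$ and $\mu\leq1$ give $P_2>0>Q_2$. This contradicts Lemma~\ref{signs}(ii).

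It remains to prove convergence to a positive limit. Let $H_n(\xi,\tau)$ be the value of $(-1)^nn^{(1-a)/2}y$ at $x=n+\xi\sqrt n$ and $\mu=\tau/\sqrt n$. Hankel's integral for $1/\Gamma$, applied to (\ref{phi}), gives
$$H_n(\xi,\tau)=\frac{1}{2\pi i}\int_{\mathcal C}w^{-a}\left(1-\frac{w}{\sqrt n}\right)^ne^{w\sqrt n}\,e^{\xi w+\tau/w}\,{\rm d}w.$$
Here $\mathcal C$ runs from $-\infty$ to $-1$ below the cut, around the unit circle, and back above the cut. For $w=-t<0$,
$$(1+t/\sqrt n)^ne^{-t\sqrt n}=\exp\left(-\int_0^t\frac{u\,{\rm d}u}{1+u/\sqrt n}\right)$$
decreases in $n$. By dominated convergence, $H_n$ and all its partial derivatives converge locally uniformly to those of
$$H(\xi,\tau)=\frac{1}{2\pi i}\int_{\mathcal C}w^{-a}e^{-w^2/2+\xi w+\tau/w}\,{\rm d}w.$$
Let primes and dots now refer to $\xi$ and $\tau$. Separating the rays from the circle, we get
\begin{equation}\label{far}
(-1)^jH^{(j)}=\frac{\sin\pi a}{\pi}\int_1^\infty t^{j-a}e^{-t^2/2-\xi t-\tau/t}\,{\rm d}t+O(e^{|\xi|}).
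\end{equation}
As $\xi\to-\infty$ the first term dominates, uniformly for bounded $\tau$. In particular $H(\cdot,\tau)\not\equiv0$. Integration by parts gives
$$H''-\xi H'+(a-1)H+\tau\dot H=0,\qquad \dot H'=H.$$
Consider a point with $\tau\geq0$ where $H=H'=0$. Uniqueness for these linear equations forces $\tau>0$ and $\dot H\neq0$. The Jacobian of $(H,H')$ at that point is $-\dot HH''=\tau\dot H^2\neq0$. So the zeros of $(H,H')$ with $\tau\geq0$ are nondegenerate, and there are at most countably many.

Choose $T>\sup_n\sqrt n\,\mu_{n,k}$, and then a large $C$, so that none of these zeros lies on the boundary of $\mathcal R=[-C,C]\times[0,T]$. By (\ref{far}) we may also arrange that $(-1)^jH^{(j)}(-C,\tau)$ has the sign of $\sin\pi a$ for $0\leq j\leq m+2$ and $0\leq\tau\leq T$. For large $n$ the same is true of $H_n$.

Let $0<\tau\leq T$. Apply Lemma~\ref{signs}(i) to $y^{(m)}=y_{a-m}$ at the point $n-C\sqrt n$, noting that $a-m\leq1$. Integrating $m$ times toward the left shows that $y$ has no zero in $(0,n-C\sqrt n\,]$. By Lemma~\ref{signs}(iii), it has no double zero in $[n,\infty)$ once $T/\sqrt n\leq a$. Thus, for large $n$, the $\tau$-coordinates of the zeros of $(H_n,H_n')$ in $\mathcal R$ are exactly those numbers $\sqrt n\,\mu_{n,j}$ that do not exceed $T$. There are at least $k$ of them.

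By nondegeneracy and convergence of the derivatives, for large $n$ these zeros correspond one-to-one to the finitely many zeros of $(H,H')$ in $\mathcal R$, and converge to them. The $k$th smallest $\tau$-coordinate therefore has a limit in $(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{F}]
The counts and multiplicities were obtained in the proof of Theorem~\ref{main}, with $U=Y$. Consider case (iii). At $\lambda=\lambda_{n,k}(\omega)$ we have $Z(Y)\geq m+2k$. By (\ref{rule}), $S(y)\geq m+2k$, and so $\lambda>\lambda_{n,k}$.

Now fix any $\lambda>\lambda_{n,k}$ and let $\omega\to\infty$. Dominated convergence in the series (\ref{Y}) gives $Y(x/\kappa)/\Gamma(\kappa)\to y(x)$ for every $x>0$. Hence eventually $S(Y)\geq m+2k$, that is, $\lambda_{n,k}(\omega)<\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Fmodes}]
By (\ref{tailF}), $q'(x)<0$ for large $x$, so the classification is the case $n=1$ of Theorem~\ref{F}. To locate the double zero we use a Riccati equation, as Yu (2011) does for the $\chi^2$. The density $q$ is proportional to $x^{a-1}(1+x)^{-a-b}M(\mu z)$, and therefore
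$$\Lambda(x)\equiv x(1+x)q'(x)/q(x)=R(\mu z)-(b+1)x+a-1.$$
Kummer's equation gives $tR'=t(a+b+R)-R(R+a-1)$. At a zero of $\Lambda$ this yields
$$\Lambda'(x)=\frac{b+1}{1+x}\{\mu+a-2-(b+2)x\}.$$
Thus $q'$ has a multiple zero iff $x_0=(\lambda+\nu-4)/(\omega+4)$ is positive and $\Lambda(x_0)=0$. The latter equation is (\ref{Fcrit}). For $\nu<2$, Theorem~\ref{F} says that this happens for exactly one $\lambda$.
\end{proof}

{\bf Remark.} The log-concavity statements in Yu's theorem also extend to all orders, for a simpler reason. For $\mu>0$, the product formula for $I_{a-1}$ gives $\Gamma(a)\phi_a=x^{a-1}\prod_k(1+x/x_k)$ with $x_k=j_{a-1,k}^2/(4\mu)$. Hence, for $n\geq2$,
$$\frac{(-x)^n(\log f)^{(n)}(x)}{(n-1)!}=1-a-\sum_{k=1}^\infty\left(\frac{x}{x+x_k}\right)^n.$$
The right side decreases strictly from $1-a$ to $-\infty$. So, for $\lambda>0$ and $n\geq2$, the function $(-1)^n(\log p)^{(n)}$ is negative if $\nu\geq2$, and changes sign exactly once, from $+$ to $-$, if $\nu<2$.

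\begin{thebibliography}{99}
\bibitem{An} Angenent, S. (1988). The zero set of a solution of a parabolic equation. {\it J. Reine Angew. Math.} 390, 79--96.
\bibitem{CV} Coussement, E. and Van Assche, W. (2003). Multiple orthogonal polynomials associated with the modified Bessel functions of the first kind. {\it Constr. Approx.} 19, 237--263.
\bibitem{FR} Finner, H. and Roters, M. (1997). Log-concavity and inequalities for chi-square, $F$ and beta distributions with applications in multiple comparisons. {\it Statist. Sinica} 7, 771--787.
\bibitem{GO} Gaunt, R. E. and Ouimet, F. (2026). Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499.
\bibitem{Ha} Hanan, M. (1961). Oscillation criteria for third-order linear differential equations. {\it Pacific J. Math.} 11, 919--944.
\bibitem{Ka} Karlin, S. (1968). {\it Total Positivity}. Stanford University Press.
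\bibitem{KS} Kwa\'snicki, M. and Simon, T. (2019). Characterisation of the class of bell-shaped functions. arXiv:1910.07752.
\bibitem{La} Lazer, A. C. (1966). The behavior of solutions of the differential equation $y'''+p(x)y'+q(x)y=0$. {\it Pacific J. Math.} 17, 435--466.
\bibitem{PS} P\'olya, G. and Szeg\H{o}, G. (1976). {\it Problems and Theorems in Analysis II}. Springer.
\bibitem{Sa} Salazar, D. S. P. (2026). A Bessel-zero obstruction to hyperbolic complete monotonicity of noncentral chi-square densities. arXiv:2606.22066.
\bibitem{Se} Segura, J. (2014). Monotonicity properties and bounds for the chi-square and gamma distributions. arXiv:1406.6106.
\bibitem{Sz} Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem{AG} van Aubel, A. and Gawronski, W. (2003). Analytic properties of noncentral distributions. {\it Appl. Math. Comput.} 141, 3--12.
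\bibitem{Yu} Yu, Y. (2011). The shape of the noncentral $\chi^2$ density. arXiv:1106.5241.
\end{thebibliography}

\end{document}
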